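\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{asmp}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lie}{\mathrm{Lie}\{f_1,\ldots,f_r\}}
\newcommand{\Diff}{\mathrm{Diff}^c_0(\mathcal{M})}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{frontmatter}

\title{Approximate Controllability in the Group of Diffeomorphisms without Product Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Agrachev and Sarychev, if the Lie algebra of a control-linear system approximates all vector fields, then the flows of the system approximate, uniformly on compact sets, all diffeomorphisms isotopic to the identity. We give a short proof, which uses no oscillating controls, product formulas, time discretization or Gronwall estimates. We measure by one number how well the system can match a target isotopy at time $t$, and check that this number has zero derivative in $t$. The boundedness hypotheses of the original theorem are not needed.
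\end{abstract}

\end{frontmatter}

\section{Introduction and problem setting}

A residual neural network with a continuum of layers can be modelled by a control-linear system
\begin{equation}\label{eq_sys}
 \dot x=\sum_{j=1}^r f_j(x)u_j(t),\qquad x\in\M,\quad t\in[0,T],
\end{equation}
where $f_1,\ldots,f_r$ are $C^\infty$ vector fields on a connected Riemannian manifold $\M$. The network computes the end-point map $P_T:x(0)\mapsto x(T)$, and one asks which transformations of $\M$ can be approximated by such maps.

Let $\Diff$ be the identity component of the group of compactly supported diffeomorphisms. The main theorem of Agrachev and Sarychev \cite[Theorem 5.1]{AS22} states that each $\hat P\in\Diff$ can be approximated by end-point maps, uniformly on any compact set. It has two hypotheses: the $f_j$ are bounded with all their covariant derivatives, and the Lie algebra $\Lie$ which they generate has the \emph{strong approximating property}, recalled in Section~\ref{sec_lie}. The proof appeals to a steering theorem of \cite{AS20}, which rests on the method of Lie extensions.

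The simplest alternative known to us builds the approximation in stages. One shows that approximable maps can be composed. Sums and brackets of vector fields are reached by the Lie--Trotter and commutator product formulas, which depend on a convergence theorem for one-step schemes. Limits of vector fields are reached by Gronwall's inequality. Finally, $\hat P$ is reduced to autonomous flows, either by freezing time or by Thurston's simplicity theorem. Versions of this scheme appear in \cite{DC,CD}, \cite[Sections 2.2 and 4]{BP}, \cite[Section 5]{KMP} and \cite{DeT}. For Lipschitz fields on $\mathbb{R}^d$, Duan and Cai \cite[Corollary 1]{DC} already require only $C^0$-density of the Lie algebra.

In this note we prove the theorem without any of these stages. Lemma~\ref{lem_vel} approximates the elements of the Lie algebra by velocities of curves of end-point maps. Theorem~\ref{thm_main} then follows by differentiating one scalar function. The flows of the brackets and of the approximating fields never appear. The tools are the smoothness of the flows of the $f_j$, the inverse function theorem and first-order calculus.

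Two of the ideas are classical. Lemma~\ref{lem_vel} is the conjugation argument from the orbit theorem \cite{Sus}, \cite[Chapter 5]{ASach}. Differentiating the distance to a set is the standard device for flow-invariant sets \cite{Bony,Red}, and invariance arguments underlie the infinite-dimensional Rashevsky--Chow theorems; see \cite[Section 5.1]{AT} and \cite{KL}. Those theorems do not apply directly to continual ensembles of points \cite[Section 6]{AS20}. What we add is the invariant functional \eqref{eq_S}, evaluated on a bump function which is carried along by the target isotopy. With this choice the usual differential inequality becomes the equation $v'=0$.

\section{Lie algebra approximating property and velocities of isotopies}
\label{sec_lie}

For a continuous vector field $X$ and a compact $K\subset\M$, put $\|X\|_{0,K}=\max_K|X|$. A bar over a set of vector fields denotes its closure, with respect to these seminorms, in the space of continuous vector fields.

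\begin{asmp}[completeness]\label{asmp_c}
The flows $e^{sf_j}$, $j=1,\ldots,r$, are defined on $\M$ for all $s\in\mathbb{R}$.
\end{asmp}

\begin{asmp}[Lie algebra approximating property]\label{asmp_a}
Every $C^\infty$ vector field, and hence every continuous one, belongs to $\overline{\Lie}$.
\end{asmp}

The strong approximating property of \cite{AS22} demands, for some $m$, that each $C^m$ field be a uniform limit on each compact $K$ of elements of $\Lie$ whose $C^1$-norms on $K$ stay bounded. It therefore implies Assumption~\ref{asmp_a}. Assumption~\ref{asmp_c} is part of the setting of \cite{AS22}, where $P_T$ is a diffeomorphism of $\M$; it follows from the boundedness of the $f_j$ when the metric is complete. We show in the Appendix that it can be dropped as well.

Let $G$ be the group generated by the diffeomorphisms $e^{sf_j}$. For any $T>0$, each element $e^{s_nf_{j_n}}\circ\cdots\circ e^{s_1f_{j_1}}$ of $G$ is an end-point map of \eqref{eq_sys}: split $[0,T]$ into $n$ equal parts, and on the $i$-th part take $u_{j_i}=ns_i/T$ and the other controls zero.

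\begin{defn}[isotopy and its velocity]
An isotopy is a $C^1$ map $(t,y)\mapsto Q_t(y)$ from $\mathbb{R}\times\M$ to $\M$, such that each $Q_t$ is a diffeomorphism and $Q_0$ is the identity $I$. Its velocity at time $t$ is the continuous vector field $(\partial_tQ_t)\circ Q_t^{-1}$.
\end{defn}

By the inverse function theorem, $(t,y)\mapsto Q_t^{-1}(y)$ is also $C^1$. As in \cite{AS22}, we use the standard fact that each element of $\Diff$ is the time-one map of an isotopy.\footnote{A compactly supported diffeomorphism close to $I$ has the form $y\mapsto\exp_y\xi(y)$ with $\xi$ small, and is the time-one map of $\exp_y\bigl(\sin^2(\pi t/2)\,\xi(y)\bigr)$. So the compactly supported time-one maps form an open, hence closed, subgroup, which must contain the identity component.}

Denote by $V$ the set of initial velocities $\partial_hQ_h|_{h=0}$ of those isotopies for which $Q_h\in G$ for all $h$.

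\begin{lem}\label{lem_vel}
Under Assumption~\ref{asmp_c}, $\Lie\subset\overline V$.
\end{lem}

\begin{proof}
If $Q_h$ and $R_h$ have initial velocities $X$ and $X'$, then $Q_{ah}\circ R_{bh}$ has initial velocity $aX+bX'$. So $V$ and $\overline V$ are linear spaces. For $P\in G$, the isotopy $P^{-1}\circ e^{hf_j}\circ P$ has as its initial velocity the pull-back $P^*f_j$. Hence
\begin{equation}\label{eq_Z}
 Z(s_1,\ldots,s_k)=(e^{s_1f_{j_1}})^*\cdots(e^{s_kf_{j_k}})^*f_j\in V .
\end{equation}
If a family of fields in $\overline V$ is jointly smooth in the parameters and the point, then its derivative in a parameter is again such a family, because the difference quotients converge uniformly on compact sets. Since $\partial_s|_{s=0}(e^{sf})^*X=[f,X]$, we get
\[
 [f_{j_1},[\ldots,[f_{j_k},f_j]\ldots]]=\partial_{s_1}\cdots\partial_{s_k}Z(0)\in\overline V .
\]
These brackets, with $k\ge0$, span $\Lie$.
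\end{proof}

\section{Controllability in the group of diffeomorphisms}
\label{sec_main}

Let $d$ be the Riemannian distance on $\M$, or any other distance inducing its topology. The following statement contains \cite[Theorem 5.1]{AS22}.

\begin{thm}[uniform approximation on compact sets]\label{thm_main}
Suppose that Assumptions~\ref{asmp_c} and \ref{asmp_a} hold. Let $\hat P=\hat P_1$ for an isotopy $\hat P_t$; in particular, $\hat P$ may be any element of $\Diff$. Then for every compact $K\subset\M$ and all $\eps,T>0$, there is a piecewise constant control on $[0,T]$ whose end-point map satisfies
\[
 \max_{x\in K}d\bigl(\hat P(x),P_T(x)\bigr)<\eps .
\]
\end{thm}

\begin{proof}
We may take $K\neq\emptyset$. For a bounded continuous function $\phi(x,y)$ on $\M\times\M$, let $\|\phi\|=\sup|\phi|$ and
\begin{equation}\label{eq_S}
 S(\phi)=\sup_{P\in G}\ \min_{x\in K}\ \phi\bigl(x,P(x)\bigr).
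\end{equation}
Clearly $|S(\phi)-S(\psi)|\le\|\phi-\psi\|$. Since $G$ is a group, $S$ is \emph{invariant}: it does not change when $\phi(x,y)$ is replaced by $\phi(x,Q(y))$ with $Q\in G$.

Choose a smooth function $\phi_0:\M\times\M\to[0,1]$ which equals $1$ at the points $(x,x)$, $x\in K$, and has compact support in the open set $\{(x,y):d(\hat P(x),\hat P(y))<\eps\}$. Put
\[
 \phi_t(x,y)=\phi_0\bigl(x,\hat P_t^{-1}(y)\bigr),\qquad v(t)=S(\phi_t).
\]
Taking $P=I$, we see that $v(0)=1$. It suffices to prove that $v'\equiv0$. Indeed, then $v(1)=1$, so some $P\in G$ satisfies $\phi_0(x,\hat P^{-1}(P(x)))>0$ for all $x\in K$. By the choice of $\phi_0$, this gives $d(\hat P(x),P(x))<\eps$ on $K$.

Fix $t$, and let $Y$ be the velocity of the isotopy $\hat P_t$ at this time. We let vector fields act on functions by differentiation in the variable $y$. Differentiating the identity $\phi_t(x,\hat P_t(y))=\phi_0(x,y)$ in $t$ gives $\partial_t\phi_t=-Y\phi_t$.

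Take any $X\in V$ and an isotopy $Q_h$ in $G$ with initial velocity $X$, and set
\[
 F_h(x,y)=\phi_{t+h}\bigl(x,Q_h(y)\bigr).
\]
By invariance, $S(F_h)=v(t+h)$. The function $F_h(x,y)$ is $C^1$ in $(h,x,y)$, and for $|h|\le1$ it vanishes outside the compact set
\[
 \bigl\{\bigl(x,Q_h^{-1}(\hat P_{t+h}(z))\bigr):\ (x,z)\in\supp\phi_0,\ |h|\le1\bigr\}.
\]
Therefore, as $h\to0$, the quotient $(F_h-F_0)/h$ converges uniformly to $\partial_hF_h|_{h=0}=(X-Y)\phi_t$. It follows that
\begin{equation}\label{eq_key}
 \limsup_{h\to0}\frac{|v(t+h)-v(t)|}{|h|}
 \le\lim_{h\to0}\frac{\|F_h-F_0\|}{|h|}
 =\|(X-Y)\phi_t\| .
\end{equation}
The left-hand side does not depend on $X$. The right-hand side can be made arbitrarily small, because $\phi_t$ is a fixed $C^1$ function with compact support, and $Y\in\overline V$ by Assumption~\ref{asmp_a} and Lemma~\ref{lem_vel}. Thus $v'(t)$ exists and is zero for every $t$.
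\end{proof}

\begin{rem}
Assumption~\ref{asmp_a} was applied only to the velocities of $\hat P_t$. So the conclusion holds for any isotopy whose velocities lie in $\overline{\Lie}$. This covers, for example, smooth volume-preserving isotopies when the Lie algebra is dense only among the divergence-free fields.
\end{rem}

\begin{rem}
Like the statement in \cite{AS22}, the argument is qualitative. It gives no bound on the size of the control or on the number of switchings.
\end{rem}

\section{A controllable system on the Euclidean space}

Since no $C^1$ bound is required, examples are easier to check. Consider the system of \cite[Section 6.1]{AS22} on $\mathbb{R}^n$, given by the bounded fields
\[
 g_i=\frac{\partial}{\partial z_i},\qquad f_i=e^{-|z|^2/2}\frac{\partial}{\partial z_i},\qquad i=1,\ldots,n .
\]
For a polynomial $p$ we have $[g_k,pf_i]=(\partial_kp-z_kp)f_i$. By induction on the degree, the Lie algebra contains $pf_i$ for every polynomial $p$. Given a continuous field $Y$, apply the Weierstrass theorem to the components of $e^{|z|^2/2}Y$. This verifies Assumption~\ref{asmp_a}, so Theorem~\ref{thm_main} applies without any study of the convergence of Hermite series.

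\section{Appendix: incomplete vector fields}

If the metric of $\M$ is not complete, bounded fields may have only local flows. The proof extends to this case.

\begin{prop}
Theorem~\ref{thm_main} holds without Assumption~\ref{asmp_c}, with a control for which all trajectories starting in $K$ exist on $[0,T]$.
\end{prop}

\begin{proof}
Let $G$ now consist of the finite compositions of the local flows $e^{sf_j}$, each on its natural open domain. In \eqref{eq_S}, take the supremum over those $P\in G$ which are defined on $K$. Keep the definitions of $\phi_t$ and $v$. The functional $S$ is still $1$-Lipschitz, and again it suffices to show that $v'(t)=0$ for each fixed $t$. Choose a compact $L$ with $\supp\phi_{t+h}\subset L\times L$ for $|h|\le1$, and a relatively compact open set $U\supset L$.

For small $s_1,\ldots,s_k$, the composition of flows in \eqref{eq_Z} is defined near $\overline U$. Differentiating at $s=0$ as in Lemma~\ref{lem_vel}, we see that each element of $\Lie$, and hence the velocity $Y$, is a uniform limit on $\overline U$ of finite sums
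\[
 X=\sum_i a_iR_i^*f_{j_i},\qquad a_i\in\mathbb{R},\quad R_i\in G\ \text{ defined on }\overline U .
\]
Such an $X$ is the initial velocity of the composition $Q_h\in G$ of the maps $R_i^{-1}\circ e^{ha_if_{j_i}}\circ R_i$. For small $|h|$, both $Q_h$ and $Q_h^{-1}$ are defined on $\overline U$ and smooth in $(h,y)$, and $Q_h^{-1}(L)$ stays in a fixed compact subset of $U$. Put $F_h(x,y)=\phi_{t+h}(x,Q_h(y))$ for $y\in U$, and $F_h(x,y)=0$ otherwise. For small $|h|$ this function is $C^1$ in $(h,x,y)$ and is supported in a fixed compact set.

It remains to check that $S(F_h)=S(\phi_{t+h})$. Both functions are nonnegative, so only the maps $P$ which give a positive minimum in \eqref{eq_S} matter. If $P$ gives a positive minimum for $F_h$, then $P(K)\subset U$. So $Q_h\circ P$ is defined on $K$ and gives the same minimum for $\phi_{t+h}$. If $P$ gives a positive minimum for $\phi_{t+h}$, then $P(K)\subset L$. So $Q_h^{-1}\circ P$ maps $K$ into $U$ and gives the same minimum for $F_h$. Thus \eqref{eq_key} holds, and $v'(t)=0$ follows as before.
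\end{proof}

\end{document}
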